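# Covert Broadcasting is at Least as Hard as Ordinary Broadcasting, and Its Capacity Region is Uncomputable with Six Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $N$ receivers over a discrete memoryless broadcast channel while hiding the transmission from a warden. We work in the square-root regime, with a relative entropy constraint, an unlimited secret key, and finite alphabets of unrestricted size. Tan and Lee showed that covertness makes time-division optimal for a class of two-receiver channels, and asked what happens outside this class and with more receivers. We show that covertness does not simplify the general problem. First, for every $N$, the ordinary capacity region of any $N$-receiver broadcast channel is a limit, with an explicit error bound, of rescaled covert capacity regions of explicit $N$-receiver channels. Second, with two receivers, the covert Marton inner bound can be limited to a fraction $3/4+o(1)$ of the optimal sum throughput. Third, with six or more receivers, no algorithm approximates the covert capacity region of every channel to within a fixed additive error. The main tool is a converse that converts covert codes for symmetric channels into ordinary codes, losing at most one nat per nonzero symbol and receiver.

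## I. Introduction

In covert communication, a transmitter must reach its receivers while a warden remains unable to tell whether anything is being sent. Silence is modelled by a no-input symbol $0$, and we call every other transmitted symbol a *pulse*. Under the usual assumptions, $n$ channel uses can hide only $\Theta(\sqrt n)$ pulses and carry only $\Theta(\sqrt n)$ nats [1]. For one receiver, the optimal constant is known [2], [3].

Sparse signals rarely collide, and this makes several multi-user problems easier. The covert versions of the multiple-access channel [4] and even the interference channel [5] have single-letter solutions. For the broadcast channel (BC) of Cover [6], Tan and Lee [7] proved that time-division is optimal under a condition that does not require degradedness. They asked for the covert capacity region when their condition fails, and when there are more than two receivers.

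One could hope that covertness removes the difficulty of the BC, as it does for the interference channel. We prove that it does not.

### A. Related Work

Steinberg and Wigger determined the covert capacity region of degraded BCs and showed that superposition coding can beat time-division [8]. They then derived a covert version [9] of Marton's inner bound [10]. To our knowledge, this is the best general inner bound for covert BCs, and its tightness was open.

Without a warden, Huang, Liu and Liu [11] showed that Marton's bound is not tight, using a computer-certified gap of order $10^{-6}$ nats. That result does not address the covert bound, in which almost every input is $0$. Salek and Smith [12] characterize the ordinary two-receiver region using auxiliary variables of unbounded cardinality.

Uncomputability of capacity has recently been established for relay networks and interference channels; see Wydaeghe [13] and the references there. These models have several separate transmitters and no warden. Encoding algebraic equations in entropy constraints is a method used in [14], [15], among others.

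### B. Main Contribution

We prove three results.

1. Every ordinary BC embeds in a sequence of covert BCs with the same number of receivers (Theorems 1 and 2). A general method for computing two-receiver covert regions would therefore compute all two-receiver ordinary regions.
2. The covert Marton bound is not tight, and the optimal sum throughput can exceed it by a factor approaching $4/3$ (Theorem 3).
3. The covert capacity region with six receivers is uncomputable (Theorem 4). Thus the many-receiver question of [7] has no general answer that can be evaluated numerically.

The third result uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [16], [17], and the polynomial Freiman–Ruzsa theorem [18].

### C. Intuition Behind the Main Result

Take an ordinary BC and add a no-input symbol that gives each receiver pure noise. As in [1], the key can select about $\sqrt n$ secret positions, and an ordinary code can be sent in them. The difficulty is the converse. A covert code may also let the *positions* of its pulses depend on the messages, and this freedom might bypass the ordinary problem.

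For symmetric channels, this freedom is worth at most one nat per pulse. The $k$ pulses of a codeword can be packed into $k$ ordinary channel uses by a perfect hash function, whose description takes about $k$ nats [19]. Each receiver then rebuilds a full-length output by applying a separate random symmetry at every position. At a pulse, this symmetry cancels one applied by the transmitter. Everywhere else, it produces exactly the noise of the no-input symbol. The receiver never needs to learn where the pulses are.

### D. Paper Outline

Section II defines the model and Section III states the results. Sections IV, V and VI contain the proofs, and Section VII lists open questions. Two lemmas are proved in the appendices.

### E. Notation

We follow [20]. Logarithms are natural, except in Section VI and the appendices, where they are binary. We write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. The distance $\operatorname{dist}$ between subsets of $\mathbb R^N$ is the Hausdorff distance for the maximum norm. A *partial permutation matrix* is a $0$–$1$ matrix with at most one $1$ in each row and column. The rank over $\mathbb F_2$ is denoted by $\operatorname{rk}$.

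## II. Problem Formulation

An *ordinary BC* $T$ consists of finite alphabets $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$ and channels $P_j(y|x)$, $j\in[N]$. Only the marginals matter, so we take the outputs to be conditionally independent. The private-message capacity region $\mathcal C(T)\subset\mathbb R_+^N$ is compact, convex, and closed under decreasing coordinates. We use the following standard fact.

**Lemma 1.** *Let $U_1,\dots,U_N,\Omega$ be independent finite random variables, and let the input $X^k$ be a function of them. Then $\big(\frac1k I(U_j;Y_j^k|\Omega)\big)_{j\in[N]}\in\mathcal C(T)$.*

*Proof.* For each value of $\Omega$, use independent random codebooks for the $U_j$ and treat interference as noise. Then average over $\Omega$ by convexity. ∎

A *BC with a warden* also has a no-input symbol $0\in\mathcal X$ and an output $Z$ in a finite set $\mathcal Z$, with law $Q_x$ on input $x$. As in [7]–[9], we always assume
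$$
\operatorname{supp}Q_0=\mathcal Z,\qquad Q_0\notin\operatorname{conv}\{Q_x:x\ne0\},\qquad P_j(\cdot|x)\ll P_j(\cdot|0)\ \text{ for all }j,x. \tag{1}
$$

**Definition 1.** A *$\delta$-covert code* of length $n$ has uniform messages $W_j\in[M_{jn}]$ and a uniform key $S$ on a finite set of any size, all independent. The input $X^n$ is a function of $(W_1,\dots,W_N,S)$, and receiver $j$ estimates $W_j$ from $(Y_j^n,S)$. The warden's output must satisfy $D(P_{Z^n}\|Q_0^{\times n})\le\delta$.

**Definition 2.** Fix $\delta>0$. The *covert capacity region* $\mathcal L_\delta$ is the closure of the set of $L\in\mathbb R_+^N$ for which some sequence of $\delta$-covert codes has vanishing average error probability and
$$
\liminf_{n\to\infty}\frac{\log M_{jn}}{\sqrt{n\delta}}\ge L_j,\qquad j\in[N].
$$

All our channels have the following form.

**Definition 3.** The *silent extension* $T^\circ$ of an ordinary BC $T$ has one new input $0$, on which each $Y_j$ is uniform on $\mathcal Y_j$. Its warden has $Q_0=\mathrm{Bern}(1/3)$ and $Q_x=\mathrm{Bern}(1)$ for every $x\ne0$.

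Every silent extension satisfies (1). The warden's parameters are chosen so that the pulse budget is $\sqrt{n\delta}$.

## III. Main Results

### A. A Condition on BCs

**Condition S.** A finite group $\Gamma$ acts on $\mathcal X$ and on each $\mathcal Y_j$. Its action on each $\mathcal Y_j$ is transitive, and $P_j(gy|gx)=P_j(y|x)$ for all $g\in\Gamma$ and all $j,x,y$.

Any BC $T$ gives rise to channels that satisfy this condition. Order each output alphabet, and define the *rank channel* $T_m$ as follows. Its input $x^m\in\mathcal X^m$ is sent over $m$ uses of $T$. Receiver $j$ is told only the ranks of $Y_{j1},\dots,Y_{jm}$ in sorted order, with ties broken uniformly at random. The output is thus a permutation of $[m]$. The symmetric group, acting by permuting coordinates, shows that $T_m$ satisfies Condition S.

### B. Ordinary BCs Embed in Covert BCs

**Theorem 1.** *Every ordinary BC $T$ satisfies $\mathcal C(T)\subseteq\mathcal L_\delta(T^\circ)$. If $T$ satisfies Condition S, then*
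$$
\mathcal C(T)\subseteq\mathcal L_\delta(T^\circ)\subseteq\mathcal C(T)+[0,1]^N. \tag{2}
$$

**Theorem 2.** *Let $T$ be any ordinary BC whose output alphabets have at most $b$ letters, where $b\ge2$. For every $m\ge1$,*
$$
\operatorname{dist}\Big(\frac1m\mathcal L_\delta(T_m^\circ),\ \mathcal C(T)\Big)\le\frac{b\log(m+1)}{m}. \tag{3}
$$

We call a channel *rational* if its transition probabilities are rational. An algorithm *approximates a region within $c$* if it outputs a finite subset of $\mathbb Q^N$ at distance at most $c$ from the region.

**Corollary 1.** *Fix $N$ and $c>0$. Suppose that an algorithm approximates $\mathcal L_\delta(T^\circ)$ within $c$ for every rational $N$-receiver BC $T$. Then an algorithm approximates $\mathcal C(T)$ to any requested accuracy for every such $T$.*

*Proof.* The channel $T_m$ is rational and computable from $(T,m)$. Run the algorithm on $T_m^\circ$ and divide by $m$. The error is at most $(c+b\log(m+1))/m$. ∎

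### C. The Covert Marton Bound is Not Tight

For two receivers and auxiliary variables satisfying $(U_0,U_1,U_2)-X-(Y_1,Y_2,Z)$, put
$$
\mathsf M=\min_{j\in\{1,2\}}I(U_0;Y_j)+I(U_1;Y_1|U_0)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0).
$$
Every pair in the covert Marton region $\mathcal L_\delta^{\mathrm M}$ of [9, Definitions 3 and 4] satisfies, for every $n$,
$$
L_1+L_2\le\sqrt{n/\delta}\ \sup\{\mathsf M: D(P_Z\|Q_0)\le\delta/n\}. \tag{4}
$$

**Theorem 3.** *For each $q=2^d$ there is a two-receiver BC with a warden whose single-user covert capacities both equal $\log q$, such that as $d\to\infty$,*
$$
\sup_{\mathcal L_\delta^{\mathrm M}}(L_1+L_2)\le\Big(\frac32+o(1)\Big)\log q,\qquad \sup_{\mathcal L_\delta}(L_1+L_2)=(2-o(1))\log q.
$$

### D. Uncomputability with Six Receivers

**Theorem 4.** *Fix $N\ge6$, $\delta>0$ and $c>0$. No algorithm approximates $\mathcal L_\delta$ within $c$ for every rational $N$-receiver BC with a warden. This remains true if only silent extensions are allowed.*

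### E. Remarks on the Main Theorems

1. The gap in (2) does not depend on the alphabets, the transition probabilities, or the number of receivers.
2. Theorem 4 rules out any general six-receiver formula that can be evaluated to prescribed accuracy. This includes maximizing continuous information expressions over auxiliary variables with computable cardinality bounds.
3. The hard instances for Theorem 4 are built as ordinary BCs and transferred by Theorem 2. Theorem 3 needs a separate argument, because one letter of $T_m$ already contains $m$ letters of $T$.

## IV. Proofs of Theorems 1 and 2

### A. Preliminaries and Achievability

If the input of $T^\circ$ is a pulse with probability $\alpha$, the warden's single-letter divergence is
$$
\gamma(\alpha):=D\Big(\mathrm{Bern}\big(\tfrac{1+2\alpha}3\big)\,\Big\|\,\mathrm{Bern}\big(\tfrac13\big)\Big)=\alpha^2+O(\alpha^3). \tag{5}
$$
The function $\gamma$ is convex and strictly increasing on $[0,1]$.

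Choose rational $\alpha_n\sim\sqrt{\delta/n}$ with $n\gamma(\alpha_n)\le\delta$. Let the key select each position independently with probability $\alpha_n$, and send pulses in exactly the selected positions. The warden's output is then i.i.d., and the code is $\delta$-covert.

By Chebyshev's inequality, at least $k=\lfloor n\alpha_n-n^{1/3}\rfloor\sim\sqrt{n\delta}$ positions are selected with probability tending to one. Sending a code for $T$ in the first $k$ of them proves $\mathcal C(T)\subseteq\mathcal L_\delta(T^\circ)$.

### B. Converse Proof of Theorem 1

*1) Covertness constraint.* Let $n\bar\alpha$ be the expected number of pulses of a $\delta$-covert code. Superadditivity of divergence from a product law and convexity give $\delta\ge n\gamma(\bar\alpha)$. By (5), the expected number of pulses is at most a positive number $w=(1+o(1))\sqrt{n\delta}$.

Fix this code and put $I_j=I(W_j;Y_j^n|S)$. We claim that
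$$
\big((I_j/w-1)^+\big)_{j\in[N]}\in\mathcal C(T). \tag{6}
$$

*2) Packing the pulses.* Concatenate $r$ independent copies of the code, with messages $\mathbf W_j$, keys $\mathbf S$ and input $X^{rn}$. Let $\mathcal P\subseteq[rn]$ be the set of pulse positions, and let $k=\lceil rw+r^{2/3}\rceil$. Then $\Pr(|\mathcal P|>k)\to0$ as $r\to\infty$.

Let $\Omega$ be independent shared randomness consisting of

- $J=\lceil ke^k\rceil$ independent uniform functions $h_1,\dots,h_J:[rn]\to[k]$, and
- independent uniform group elements $g_1,\dots,g_{rn}\in\Gamma$.

As in rejection sampling with shared randomness [21], the transmitter finds the first index $\Theta$ such that $h=h_\Theta$ is injective on $\mathcal P$. When $|\mathcal P|\le k$, each function succeeds with probability at least $k!/k^k\ge e^{-k}$. Thus the probability $\epsilon_r$ that no such index exists tends to zero. In that case the transmitter sets $\Theta=1$ and sends a fixed word.

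Otherwise, it uses $T$ exactly $k$ times. For $i\in\mathcal P$, it sends $g_iX_i$ in slot $h(i)$. In the remaining slots it sends a fixed symbol. Let $\bar Y_j^k$ denote the outputs.

*3) Rebuilding the outputs.* Define
$$
\tilde Y_{ji}=g_i^{-1}\bar Y_{j,h(i)},\qquad i\in[rn].
$$
Condition on messages, keys and hash functions for which the packing succeeds, and on $(g_i)_{i\in\mathcal P}$. Distinct pulses occupy distinct slots. Hence the $\tilde Y_{ji}$ with $i\in\mathcal P$ are independent, with laws $P_j(g_i\,\cdot\,|g_iX_i)=P_j(\cdot|X_i)$.

The elements $g_i$ with $i\notin\mathcal P$ were not used by the transmitter, so they remain independent and uniform even given $\bar Y_j^k$. By transitivity, the corresponding $\tilde Y_{ji}$ are independent and uniform on $\mathcal Y_j$, and they are independent of the rebuilt pulse outputs.

Therefore, whenever the packing succeeds, $\tilde Y_j^{rn}$ has exactly the output law of $T^\circ$ on input $X^{rn}$.

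*4) Taking limits.* The law of $(\mathbf W_j,\mathbf S,\tilde Y_j^{rn})$ is within total variation $\epsilon_r$ of the corresponding law for the concatenated covert code. Its alphabet has size $e^{O(r)}$. By continuity of entropy and data processing,
$$
rI_j-o(r)\le I(\mathbf W_j;\tilde Y_j^{rn}|\mathbf S)\le I(\mathbf W_j;\bar Y_j^k,\Theta|\mathbf S,\Omega)\le I(\mathbf W_j;\bar Y_j^k|\mathbf S,\Omega)+\log J.
$$
Divide by $k$. Since $k/r\to w$ and $(\log J)/k\to1$, Lemma 1 proves (6).

Finally, take a reliable sequence of codes achieving $L$. Fano's inequality gives $\liminf_n I_j/w\ge L_j$. Hence $((L_j-1)^+)_j\in\mathcal C(T)$, which proves (2). ∎

### C. Proof of Theorem 2

The receivers of $T$ can compute the ranks themselves, so $\mathcal C(T_m)\subseteq m\,\mathcal C(T)$.

Conversely, a word in $\mathcal Y_j^m$ is determined by its ranks and its type, and there are at most $(m+1)^b$ types. Take a code of length $km$ for $T$, and replace each block of $m$ outputs by its ranks. This reduces $I(W_j;Y_j^{km})$ by at most $kb\log(m+1)$. Fano's inequality and Lemma 1 give
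$$
m\,\mathcal C(T)\subseteq\mathcal C(T_m)+[0,b\log(m+1)]^N.
$$
Apply Theorem 1 to $T_m$ and use $b\log(m+1)\ge1$ to obtain (3). ∎

## V. Proof of Theorem 3

### A. The Channel

Let $\mathbb F=\mathbb F_q$. For a function $\phi:\mathbb F^d\times\mathbb F^d\to\mathbb F$, consider the bipartite graph
$$
\mathcal E=\{(u,(v,\phi(u,v))):u,v\in\mathbb F^d\}\subseteq\mathbb F^d\times\mathbb F^{d+1}.
$$
Put $c_0=\log(4q^{d+1})$. We choose $\phi$ so that all $\mathcal A\subseteq\mathbb F^d$ and $\mathcal B\subseteq\mathbb F^{d+1}$ satisfy
$$
|\mathcal E\cap(\mathcal A\times\mathcal B)|\le\frac{2|\mathcal A||\mathcal B|}{q}+c_0(|\mathcal A|+|\mathcal B|). \tag{7}
$$

To see that this is possible, take $\phi$ uniformly at random. The left side of (7) is a sum of independent indicators with mean $\mu=|\mathcal A||\mathcal B|/q$. It exceeds $2\mu+t$ with probability at most $e^{(e-1)\mu-2\mu-t}\le e^{-t}$. The union bound over nonempty $\mathcal A,\mathcal B$ is at most $(\sum_{i\ge1}4^{-i})^2<1$.

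The BC $T$ has inputs $(a,b)\in\mathcal E$ and outputs
$$
Y_1=(G_1,\langle G_1,a\rangle),\qquad Y_2=(G_2,\langle G_2,b\rangle),
$$
where $G_1\in\mathbb F^d$ and $G_2\in\mathbb F^{d+1}$ are fresh uniform vectors. We use $T^\circ$. Every pulse has $D(P_j(\cdot|x)\|P_j(\cdot|0))=\log q$. By (5) and [2], [3], both single-user covert capacities equal $\log q$.

### B. Achievability

Choose $u,v$ independently and uniformly, and send the corresponding edge $d+1$ times. Each receiver obtains $d+1$ random linear equations. Their coefficient matrix has full column rank with probability at least $1-1/(q-1)$. In that case receiver 1 recovers $u$ and receiver 2 recovers $v$. Lemma 1 and Theorem 1 show that
$$
L_1=L_2=\frac d{d+1}\Big(1-\frac1{q-1}\Big)\log q
$$
is achievable. Since $L_j\le\log q$, the optimal sum throughput is $(2-o(1))\log q$.

### C. Upper Bound on the Marton Expression

We twice use the following form of the Donsker–Varadhan inequality, valid for $\Psi\ge0$:
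$$
D(P\|Q)\ge\mathbb E_P\log(1+\Psi)-\mathbb E_Q\Psi. \tag{8}
$$

Fix a law of $(U_1,U_2,X)$ and write $X=(A,B)$ when $X\ne0$. Put
$$
\alpha=\Pr(X\ne0),\qquad\pi(a)=\Pr(X\ne0,A=a),\qquad\sigma(b)=\Pr(X\ne0,B=b).
$$
Define $\pi(a|u_1)$ and $\sigma(b|u_2)$ by conditioning. Let $\mathbb E'$ denote expectation restricted to $\{X\ne0\}$, without normalization. Write $\mathsf D_j(U)=\mathbb E\,D(P_{Y_j|U}\|P_j(\cdot|0))$, and write $\mathsf D_j$ when $U$ is constant.

*1) Output divergences.* Let $\lambda_a(g,y)=q\,\mathbf 1\{y=\langle g,a\rangle\}$, and let $\mathbb E_0$ denote expectation under $P_1(\cdot|0)$. Then $\mathbb E_0\lambda_a=1$, $\mathbb E_0\lambda_a^2=q$, and $\mathbb E_0\lambda_a\lambda_{a'}=1$ for $a\ne a'$. The likelihood ratio of $Y_1$ is $\lambda=1-\alpha+\sum_a\pi(a)\lambda_a$. By Jensen's inequality,
$$
\mathsf D_1=(1-\alpha)\mathbb E_0\log\lambda+\sum_a\pi(a)\mathbb E_0[\lambda_a\log\lambda]\le\sum_a\pi(a)\log(1+q\pi(a)).
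$$
For a lower bound, apply (8) with $\Psi=\sum_a\pi(a)\lambda_a$. Together, these give
$$
\mathbb E'\log(1+q\pi(A))-\alpha\le\mathsf D_1\le\mathbb E'\log(1+q\pi(A)). \tag{9}
$$
The same bounds hold for receiver 2, and after conditioning on an auxiliary variable.

*2) The cost of dependence.* Put $\kappa(a,b)=1+q\max\{\pi(a),\sigma(b)\}$ and $c_1=8+4c_0(d+2)$. We claim that
$$
\sum_{(a,b)\in\mathcal E}\frac{q\pi(a)\sigma(b)}{\kappa(a,b)}\le c_1\alpha. \tag{10}
$$
For $i\ge0$, let $\mathcal A_i=\{a:2^{-i-1}<\pi(a)\le2^{-i}\}$, and define $\mathcal B_j$ likewise. Both $\sum_i2^{-i}|\mathcal A_i|$ and $\sum_j2^{-j}|\mathcal B_j|$ are at most $2\alpha$. On $\mathcal A_i\times\mathcal B_j$, each summand in (10) is at most $\min\{2^{-i},2^{-j},q2^{-i-j}\}$.

Now apply (7). Its first term contributes at most $8\alpha^2$. Since $\sum_{j\ge0}\min\{1,q2^{-j}\}=d+2$, its remaining terms contribute at most $4c_0(d+2)\alpha$. This proves (10).

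Define
$$
\Psi(u_1,u_2)=\frac1{c_1}\sum_{(a,b)\in\mathcal E}\frac{q\,\pi(a|u_1)\sigma(b|u_2)}{\kappa(a,b)}.
$$
By (10), its mean under $P_{U_1}P_{U_2}$ is at most $\alpha$. Hence (8) gives
$$
I(U_1;U_2)\ge\mathbb E'\log(1+\Psi(U_1,U_2))-\alpha. \tag{11}
$$

*3) Combining the bounds.* On $\{X\ne0\}$, write $s=\pi(A|U_1)$, $t=\sigma(B|U_2)$ and $\kappa=\kappa(A,B)$. Since $(A,B)\in\mathcal E$, we have $qst\le c_1\kappa\Psi$. Therefore
$$
(1+qs)(1+qt)\le q(3+qst)\le c_1q\kappa(1+\Psi).
$$
Also $(1+q\pi(A))(1+q\sigma(B))\ge\kappa$ and $\kappa\le q+1$. Using (9) and (11),
$$
\begin{aligned}
&\mathsf D_1(U_1)+\mathsf D_2(U_2)-\tfrac12\mathsf D_1-\tfrac12\mathsf D_2-I(U_1;U_2)\\
&\qquad\le\mathbb E'\big[\log(c_1q)+\tfrac12\log\kappa\big]+2\alpha\le\beta\alpha,
\end{aligned} \tag{12}
$$
where $\beta=\frac32\log(q+1)+\log c_1+2$.

Finally, include $U_0$. We have $I(U_0;Y_j)\le\mathsf D_j(U_0)$ and $I(U_j;Y_j|U_0)=\mathsf D_j(U_0,U_j)-\mathsf D_j(U_0)$. Bound the minimum in $\mathsf M$ by the average, and apply (12) for each value of $U_0$. This gives $\mathsf M\le\beta\Pr(X\ne0)$.

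By (4) and (5), every pair in $\mathcal L_\delta^{\mathrm M}$ has $L_1+L_2\le\beta$. Since $c_1=O(d^3)$, we have $\beta=(\frac32+o(1))\log q$. ∎

## VI. Proof of Theorem 4

We encode a Turing machine in a six-receiver ordinary BC. Five receivers force any code achieving certain target rates to describe a matrix. The sixth checks that this matrix is close to a permutation matrix and satisfies prescribed equations.

### A. Preliminaries

We use two results from the literature.

**Fact A** (Bowen, Chapman, Lubotzky and Vidick [16]; Bowen, Chapman and Vidick [17]). *From a Turing machine one can compute a finitely generated free group, a finite set $\mathcal W$ of its words, and a family $\mathcal F$ of subsets of $\mathcal W$, with the following property. In an action of the group on a nonempty finite set, call a point bad if the set of words in $\mathcal W$ that fix it belongs to $\mathcal F$. If the machine halts, some finite action has no bad points. Otherwise, the fraction of bad points is bounded away from zero over all finite actions.*

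This is their reduction from halting to subgroup tests. A point is bad when it fails some challenge of positive probability.

For random vectors $\zeta,\zeta'$ over $\mathbb F_2$, let
$$
d[\zeta;\zeta']=H(\bar\zeta+\bar\zeta')-\tfrac12H(\zeta)-\tfrac12H(\zeta'),
$$
where $\bar\zeta,\bar\zeta'$ are independent copies.

**Fact B** (Gowers, Green, Manners and Tao [18, Theorem 1.8 and Lemma A.2]).

1. *For every $\zeta$ there is a subspace $V$ with $d[\zeta;U_V]\le11\,d[\zeta;\zeta]$, where $U_V$ is uniform on $V$.*
2. *For jointly distributed $\zeta,\zeta'$ with sum $\Sigma$,*
$$
\sum_z\Pr(\Sigma=z)\,d[(\zeta|\Sigma=z);(\zeta'|\Sigma=z)]\le3I(\zeta;\zeta')+2H(\Sigma)-H(\zeta)-H(\zeta').
$$

**Lemma 2.** *From a Turing machine one can compute finitely many noncommutative polynomials $p(t_1,\dots,t_s)$ over $\mathbb F_2$ with the following properties. If the machine halts, they have a common zero in partial permutation matrices of some positive size. Conversely, if $\frac1n\sum_p\operatorname{rk}p(t)\to0$ along a sequence of tuples of $n\times n$ partial permutation matrices, then the machine halts.*

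*Proof.* Use Fact A. Introduce variables $\pi_g,\bar\pi_g$ for each generator $g$ and its inverse, so that each word $w$ becomes a monomial. Introduce also $E_{w,0},\dots,E_{w,3}$ for each $w\in\mathcal W$. Impose
$$
\pi_g\bar\pi_g=I,\qquad E_{w,a}^2=E_{w,a},\qquad\sum_{a=0}^3E_{w,a}=I,\qquad wE_{w,0}=E_{w,0},
$$
$$
E_{w,a}\,w\,E_{w,a}=0\quad(a\ge1),\qquad\prod_{w\in\mathcal B}E_{w,0}\prod_{w\in\mathcal W\setminus\mathcal B}(I+E_{w,0})=0\quad(\mathcal B\in\mathcal F).
$$
An action with no bad points gives a solution. Let $E_{w,0}$ project onto the fixed points of $w$, and let the other three project onto the classes of a proper 3-colouring of its nontrivial cycles.

For the converse, each $p(t)$ has boundedly many nonzero entries in every row and column. Greedy selection of a diagonal submatrix shows that rank $o(n)$ forces $o(n)$ nonzero entries.

The first two families of equations now let us change $o(n)$ entries so that $\pi_g,\bar\pi_g$ are inverse permutations and each $E_{w,a}$ is diagonal. All equations then hold outside $o(n)$ columns. At any remaining point, $E_{w,0}$ indicates exactly whether $w$ fixes the point, and the last family shows that the point is not bad. By Fact A, the machine halts. ∎

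**Lemma 3.** *For a random pair $\zeta=(\xi,\eta)$ of binary vectors, there is a matrix $F$ with $H(\eta+F\xi)\le H(\eta|\xi)+66\,d[\zeta;\zeta]$.*

*Proof.* Take $V$ from Fact B and put $\epsilon=11\,d[\zeta;\zeta]$. The entropy $H(\zeta+U_V)=H(\zeta\bmod V)+\dim V$ is at least both $H(\zeta)$ and $\dim V$. Hence $H(\zeta\bmod V)\le2\epsilon$ and $\dim V\le H(\zeta)+2\epsilon$.

Let $V_1$ be the projection of $V$ onto the first component, and let $V_0=\{y:(0,y)\in V\}$. Then $\dim V_1\ge H(\xi)-2\epsilon$, so $\dim V_0\le H(\eta|\xi)+4\epsilon$.

Choose $F$ with $(x,Fx)\in V$ for all $x\in V_1$. The map $(x,y)\mapsto y+Fx$ sends $V$ into $V_0$. Thus $H(\eta+F\xi)\le2\epsilon+\dim V_0$, as required. ∎

For a $k\times k$ binary matrix $F$, let $R_F(\sigma,\tau)$ be the expected rank after independently keeping each row with probability $\sigma$ and each column with probability $\tau$.

**Lemma 4.** *We have $R_F(\frac12,\frac12)\ge\frac14\operatorname{rk}F$, with equality for partial permutation matrices. If the difference is $o(k)$ along a sequence of matrices, then $\operatorname{rk}(F+P)=o(k)$ for some partial permutation matrices $P$.*

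The next lemma is a form of leftover hashing [22], close in spirit to the aligned image sets argument [23].

**Lemma 5.** *Let $G_1,\dots,G_n$ be independent uniform functions from a finite set $\mathcal D$ to $\mathbb Z_A$. Let $(V^n,D^n,\Xi)$ be independent of them, with $V_i\in\mathbb Z_A$ and $D_i\in\mathcal D$. If $O_i=V_i+G_i(D_i)$, then*
$$
H(O^n|G^n,\Xi)\ge H(D^n|\Xi)-n\log(1+|\mathcal D|/A).
$$

Lemmas 4 and 5 are proved in the appendices.

### B. The Channel

Fix a machine and its polynomials from Lemma 2. For each integer $A\ge2^s$ we define a rational BC $T^{(A)}$.

An input consists of symbols $V_1,\dots,V_6\in\mathbb Z_A$ and two pairs $\zeta=(\xi,\eta)$ and $\zeta'=(\xi',\eta')$. Each of the four vectors has $\ell=2sm$ bits, divided into $m$ *registers* of $2s$ bits. Here $m$ is the number of registers used below.

Receiver $j$ observes
$$
Y_j=\big(B_j,\ G_j,\ V_j+G_j(D_j)\big),
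$$
where $G_j$ is a fresh uniform function into $\mathbb Z_A$. For the first five receivers,
$$
(B_1,D_1)=(\xi,\eta),\qquad(B_2,D_2)=(\xi',\eta'),
$$
$$
(B_j,D_j)=(\Lambda_j\xi+\xi',\ \Lambda_j\eta+\eta'),\qquad j=3,4,5.
$$
The map $\Lambda_3$ is the identity, $\Lambda_4$ shifts the registers cyclically, and $\Lambda_5$ sets all registers except the first to zero.

The pair $(B_6,D_6)$ collects the following tests, each on its own registers $(\xi_l,\eta_l)$ of $\zeta$.

- *Invertibility test.* For one register, put $\eta_l$ in $B_6$ and $\xi_l$ in $D_6$.
- *Erasure test.* For one register, the channel independently selects each bit of $\xi_l$ and of $\eta_l$ with probability $\frac12$. Put the selection pattern and the selected bits of $\xi_l$ in $B_6$. Put the selected bits of $\eta_l$ in $D_6$.
- *Test of a polynomial $p$.* Let $\omega_0$ be the first bit of $\xi$ in a register reserved for $p$. For each monomial $t_{a_r}\cdots t_{a_1}$ of $p$, reserve further registers $l_1,\dots,l_r$. Let $\omega_i$ be bit $a_i$ of $\eta_{l_i}$, and put $\xi_{l_i}+\omega_{i-1}e_{a_i}$ in $B_6$ for each $i\in[r]$, where $e_a$ is the $a$th unit vector. Put the sum of the final bits $\omega_r$ over all monomials in $D_6$.

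Boldface denotes a block of $n$ letters. For an $\ell n\times\ell n$ matrix $F$, let $h_j(F)$ be the value of $H(\mathbf D_j|\mathbf B_j)$ when $\boldsymbol\xi,\boldsymbol\xi'$ are independent and uniform, $\boldsymbol\eta=F\boldsymbol\xi$ and $\boldsymbol\eta'=F\boldsymbol\xi'$. For $j=3,4,5$, we have $\mathbf D_j=(\Lambda_jF+F\Lambda_j)\boldsymbol\xi+F\mathbf B_j$, and $\boldsymbol\xi$ is independent of $\mathbf B_j$. Thus
$$
h_j(F)=\operatorname{rk}(\Lambda_jF+F\Lambda_j),\qquad j=3,4,5. \tag{13}
$$

Suppose now that $F=I_m\otimes F_0$ applies the same $2sn\times2sn$ matrix to every register. Let $t_1,\dots,t_s$ be the first $s$ diagonal $n\times n$ blocks of $F_0$. Then
$$
h_6(I_m\otimes F_0)=(2sn-\operatorname{rk}F_0)+R_{F_0}(\tfrac12,\tfrac12)+\sum_p\operatorname{rk}p(t). \tag{14}
$$
Indeed, different tests use independent registers, and the first two terms are immediate. In the test of $p$, each vector placed in $\mathbf B_6$ contains a fresh uniform register, so these vectors are jointly independent of $\boldsymbol\omega_0$. Moreover, $\boldsymbol\omega_i$ equals $t_{a_i}\boldsymbol\omega_{i-1}$ plus a function of $\mathbf B_6$. The vector placed in $\mathbf D_6$ is therefore $p(t)\boldsymbol\omega_0$ plus a function of $\mathbf B_6$.

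Define the target rate vector
$$
R^{(A)}=(\log A,\dots,\log A)+(\ell,\ell,0,0,0,-s/2).
$$
We prove that
$$
\text{the machine halts}\iff R^{(A)}\in\mathcal C(T^{(A)})\text{ for every }A\ge2^s. \tag{15}
$$

### C. Achievability When the Machine Halts

Take an exact solution $t_1,\dots,t_s$ of size $n$ from Lemma 2. The partial permutation matrix $\operatorname{diag}(t_1,\dots,t_s)$ is the upper left corner of a permutation matrix $F_0$ of size $2sn$. For $F=I_m\otimes F_0$, equations (13) and (14) give $h_3=h_4=h_5=0$ and $h_6=sn/2$.

Choose $\boldsymbol\xi,\boldsymbol\xi',\mathbf V_1,\dots,\mathbf V_6$ independently and uniformly, and set $\boldsymbol\eta=F\boldsymbol\xi$ and $\boldsymbol\eta'=F\boldsymbol\xi'$. Let $U_1=(\boldsymbol\xi,\mathbf V_1)$, $U_2=(\boldsymbol\xi',\mathbf V_2)$, and $U_j=\mathbf V_j$ for $j\ge3$. Then $I(U_j;\mathbf Y_j)=n(\ell+\log A)$ for $j\le2$, and $I(U_j;\mathbf Y_j)\ge n\log A-h_j(F)$ for $j\ge3$. Lemma 1 gives $R^{(A)}\in\mathcal C(T^{(A)})$.

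### D. Converse

Suppose that every $R^{(A)}$ is achievable. For each $A$, Fano's inequality gives a code of length $n\ge A$ with $I(W_j;\mathbf Y_j)\ge n(R_j^{(A)}-1/A)$ for all $j$. All asymptotics below refer to $A\to\infty$. The alphabets of $\zeta,\zeta',B_j,D_j$ do not depend on $A$.

*1) From rates to entropies.* Lemma 5, with $\Xi=(W_j,\mathbf B_j)$, gives
$$
I(W_j;\mathbf Y_j)\le n\log A+I(W_j;\mathbf B_j)-H(\mathbf D_j|\mathbf B_j,W_j)+o(n). \tag{16}
$$
For $j=1$, this implies $H(\boldsymbol\xi)-H(\boldsymbol\zeta|W_1)\ge\ell n-o(n)$. Hence $H(\boldsymbol\xi)=\ell n-o(n)$ and $H(\boldsymbol\zeta|W_1)=o(n)$. The same holds for $\boldsymbol\zeta'$ and $W_2$. Since the messages are independent,
$$
I(\boldsymbol\zeta;\boldsymbol\zeta')=o(n),\qquad H(\boldsymbol\xi,\boldsymbol\xi')=2\ell n-o(n), \tag{17}
$$
and $I(W_j;\boldsymbol\zeta,\boldsymbol\zeta')=o(n)$ for $j\ge3$.

For $j\ge3$, the two middle terms on the right of (16) sum to $I(W_j;\mathbf B_j,\mathbf D_j)-H(\mathbf D_j|\mathbf B_j)$. Data processing therefore gives
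$$
H(\mathbf D_j|\mathbf B_j)=o(n)\quad(j=3,4,5),\qquad H(\mathbf D_6|\mathbf B_6)\le sn/2+o(n). \tag{18}
$$

*2) Extracting a matrix.* Put $\Sigma=\boldsymbol\zeta+\boldsymbol\zeta'=(\mathbf B_3,\mathbf D_3)$. By (18), $H(\Sigma)\le\ell n+o(n)$. Also $H(\Sigma)\ge H(\boldsymbol\zeta|\boldsymbol\zeta')=H(\boldsymbol\zeta)-o(n)$, and likewise for $\boldsymbol\zeta'$. Thus $\boldsymbol\zeta$, $\boldsymbol\zeta'$ and $\Sigma$ all have entropy $\ell n+o(n)$. In particular, $H(\boldsymbol\eta|\boldsymbol\xi)=o(n)$ and $I(\boldsymbol\zeta;\Sigma)=o(n)$.

Given $\Sigma=z$, the vectors $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ are translates of each other. By part 2 of Fact B, the average of $d[(\boldsymbol\zeta|\Sigma=z);(\boldsymbol\zeta|\Sigma=z)]$ is $o(n)$. Lemma 3 supplies matrices $F_z$ with
$$
H(\boldsymbol\eta+F_\Sigma\boldsymbol\xi\,|\,\Sigma)=o(n).
$$

Generate $\tilde\Sigma$ from $\boldsymbol\zeta$ through the conditional law $P_{\Sigma|\boldsymbol\zeta}$, using fresh randomness. Put $F=F_{\tilde\Sigma}$ and $K_1=(\tilde\Sigma,\boldsymbol\eta+F\boldsymbol\xi)$. Then
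$$
I(K_1;\boldsymbol\zeta,\boldsymbol\zeta')\le I(\Sigma;\boldsymbol\zeta)+H(\boldsymbol\eta+F_\Sigma\boldsymbol\xi|\Sigma)=o(n).
$$

The same matrix also describes the second pair. Indeed, $\boldsymbol\eta'+F\boldsymbol\xi'=\mathbf D_3+F\mathbf B_3+(\boldsymbol\eta+F\boldsymbol\xi)$, so
$$
H(\boldsymbol\eta'+F\boldsymbol\xi'|K_1)\le H(\mathbf D_3|\mathbf B_3)+I(\boldsymbol\zeta';\mathbf B_3|K_1)\le o(n)+\ell n-H(\boldsymbol\xi|\boldsymbol\zeta',K_1)=o(n).
$$
Set $K=(K_1,\boldsymbol\eta'+F\boldsymbol\xi')$. By (17), $H(\boldsymbol\xi,\boldsymbol\xi'|K)=2\ell n-o(n)$. Given $K$, the vectors $\boldsymbol\eta,\boldsymbol\eta'$ equal $F\boldsymbol\xi,F\boldsymbol\xi'$ up to constants.

If a binary vector has entropy within $\Delta$ of the maximum, then its image under a linear map of rank $r$ has entropy in $[r-\Delta,r]$. Apply this to $(\boldsymbol\xi,\boldsymbol\xi')$, for each value of $K$ and each erasure pattern. We obtain
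$$
\mathbb E\,h_j(F)\le H(\mathbf D_j|\mathbf B_j,K)+o(n)\le H(\mathbf D_j|\mathbf B_j)+o(n). \tag{19}
$$

*3) Equal registers.* Split $F$ into register blocks $F_{ab}$, with indices modulo $m$, and put $F_0=F_{11}$. By (13),
$$
\operatorname{rk}(F_{a+1,b+1}+F_{ab})\le h_4(F),\qquad\operatorname{rk}F_{1b}\le h_5(F)\quad(b\ne1).
$$
Hence $\operatorname{rk}(F+I_m\otimes F_0)\le m^3(h_4(F)+h_5(F))$. By (18) and (19), this has mean $o(n)$.

The quantity $h_6$ is an average of differences of two ranks, so changing $F$ by a matrix of rank $r$ changes $h_6$ by at most $2r$. By (18) and (19) again, some realization of $F_0$ satisfies $h_6(I_m\otimes F_0)\le sn/2+o(n)$.

*4) Extracting permutations.* By (14), the last inequality reads
$$
\tfrac34(2sn-\operatorname{rk}F_0)+\big(R_{F_0}(\tfrac12,\tfrac12)-\tfrac14\operatorname{rk}F_0\big)+\sum_p\operatorname{rk}p(t)\le o(n).
$$
All three terms are nonnegative, so each is $o(n)$. By Lemma 4, $F_0$ is within rank $o(n)$ of a partial permutation matrix. Replace the $t_a$ by the corresponding blocks of that matrix. These blocks are partial permutation matrices, and each $p(t)$ changes by rank $o(n)$. By Lemma 2, the machine halts. This proves (15).

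### E. Completing the Proof

Suppose that the algorithm in Theorem 4 exists for $N=6$. By Corollary 1, the distance from the point $R^{(A)}$ to the closed set $\mathcal C(T^{(A)})$ can be computed to any accuracy. Search over all $A$ and all accuracies for a certificate that this distance is positive. By (15), the search terminates exactly when the machine does not halt. Running the machine in parallel would decide the halting problem, a contradiction.

For $N>6$, add receivers with constant outputs. ∎

## VII. Conclusion and Future Work

The simplification found by Tan and Lee depends on the channel and does not follow from covertness alone. The general covert problem contains the ordinary one, is not solved by Marton coding, and has no algorithmic solution with six receivers. Three questions remain.

1. We have not decided whether the covert capacity region is computable with two to five receivers. By Corollary 1, uncomputability of the ordinary region for any of these values of $N$ would carry over.
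2. Our channels have large alphabets. Is the covert Marton bound tight for binary inputs?
3. Our achievability arguments use a long key. Do the results persist without a key?

## Appendix A: Proof of Lemma 4

Write $R=R_F$ and $\rho=\operatorname{rk}F$. Rank is submodular in the row set and in the column set, so $R$ is concave in each argument. It vanishes when either argument is zero, and $R(1,1)=\rho$. Hence $R(\sigma,\tau)\ge\sigma\tau\rho$. Equality for partial permutation matrices is immediate.

A nonnegative concave function on $[0,1]$ is at most twice its value at $\frac12$. Under the hypothesis of the lemma, applying this in each argument gives $R(\sigma,\tau)=\sigma\tau\rho+o(k)$ uniformly.

Fix $\epsilon\in(0,1)$. Draw $\sigma,\tau$ independently and uniformly from $[0,\epsilon]$, and then draw the row set $I$ and column set $J$ with these probabilities. Call a row outside $I$ *dependent* if adding it does not increase $\operatorname{rk}F[I,J]$, and define dependent columns likewise. Let $b$ count all other rows and columns, including those in $I$ and $J$.

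Given $(\sigma,\tau)$, the expected number of rows outside $I$ that increase the rank is at most $\partial_\sigma R$. Its average is at most $R(\epsilon,\epsilon)/\epsilon\le\epsilon k+o(k)$. The same holds for columns, so
$$
\mathbb E\,b\le3\epsilon k+o(k).
$$

Choose a largest nonsingular submatrix $F[I',J']$ of $F[I,J]$, and form the Schur complement
$$
F'=F+F[\cdot,J']\,F[I',J']^{-1}F[I',\cdot].
$$
Then $F'[I,J]=0$. On every submatrix containing $I'\times J'$, the ranks of $F$ and $F'$ differ by exactly $|I'|$. Consequently, for $i\notin I$ and $j\notin J$, the mixed difference
$$
\operatorname{rk}F[I+i,J+j]-\operatorname{rk}F[I+i,J]-\operatorname{rk}F[I,J+j]+\operatorname{rk}F[I,J]
$$
equals $1$ if $i$ and $j$ are both dependent and $F'_{ij}=1$. It equals $0$ otherwise.

Let $F''$ keep only those entries of $F'$ that lie in both a dependent row and a dependent column, and let $\nu$ be its number of ones. The derivative $\partial_\sigma\partial_\tau R$ is the sum over $(i,j)$ of the expected mixed difference given $i\notin I$ and $j\notin J$. It is therefore at least $\mathbb E[\nu|\sigma,\tau]$. Averaging gives
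$$
\mathbb E\,\nu\le R(\epsilon,\epsilon)/\epsilon^2=\rho+o(k).
$$

We also have $\operatorname{rk}(F+F'')\le|I'|+b\le2b$. A nonzero term in a largest nonzero minor of $F''$ gives a partial permutation matrix $P$, supported within $F''$, with at least $\rho-2b$ ones. Thus
$$
\operatorname{rk}(F+P)\le2b+\nu-(\rho-2b).
$$
The right side has mean at most $12\epsilon k+o(k)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

## Appendix B: Proof of Lemma 5

First take $n=1$ and constant $\Xi$. Given $(V,D)=(v,x)$, the probability $P_{O|G}(O|G)$ equals
$$
\sum_{v',x'}P_{VD}(v',x')\,\mathbf 1\{v'+G(x')=v+G(x)\}.
$$
Its mean over $G$ is at most $P_D(x)+1/A$. Two applications of Jensen's inequality give
$$
H(O|G)\ge H(D)-\mathbb E\log\Big(1+\frac1{AP_D(D)}\Big)\ge H(D)-\log(1+|\mathcal D|/A).
$$

For general $n$, put $\Xi_i=(\Xi,O^{i-1},D_{i+1}^n,(G_j)_{j\ne i})$. Replacing $D_i$ by $O_i$ one coordinate at a time gives
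$$
H(O^n|G^n,\Xi)-H(D^n|\Xi)=\sum_{i=1}^n\big[H(O_i|G_i,\Xi_i)-H(D_i|\Xi_i)\big].
$$
Since $G_i$ is independent of $(V_i,D_i,\Xi_i)$, the one-letter bound applies to every summand. ∎
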